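# Group Robust Preference Optimization Without Group Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Group Robust Preference Optimization (GRPO) tunes a language model for its worst-off group of annotators, and it must be told each annotator's group. Preference datasets rarely record this, but they often record which comparisons came from the same person. We determine how far that information can replace group labels. Suppose that $n$ anonymous annotators give $m$ comparisons each, and that every subpopulation of share $1/K$ must be protected. With unlimited annotators, the best achievable ratio to the labelled GRPO optimum is exactly $\cosh^2(m^{-1}\operatorname{arccosh}\sqrt K)$. For convex losses, once $m\gtrsim\log K$ and $n$ exceeds a fixed power of $mK$, the minimax excess loss is
$$\Theta\left(\frac{\log^2K}{\sqrt m\,\min\{m,\log n\}^{3/2}}\right).$$
Consequently, $\Theta(\min\{K,\log K/\sqrt\varepsilon\})$ comparisons per annotator are necessary and sufficient to solve GRPO for $K$ hidden groups of equal size to accuracy $\varepsilon$. Estimating each annotator's own loss would take order $1/\varepsilon^2$. One pass of stochastic gradient descent with signed weights attains the minimax rate in any dimension.

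## 1 Introduction

The people who supply preference data for a language model disagree with each other, and a policy fitted to their pooled comparisons can serve a minority badly. Ramesh et al. [1] respond with GRPO, which minimizes the largest of the groups' preference losses. Their algorithm keeps one weight per group, so it needs a group label on every comparison. Such labels may be sensitive or missing, and the relevant groups may not be known in advance.

Without labels, a comparison with high loss is ambiguous. It may come from a neglected minority, or it may be a noisy answer from someone the policy serves well. Several comparisons from one annotator help to separate these cases. The obvious method estimates each annotator's loss and upweights the worst, which takes order $1/\varepsilon^2$ comparisons per person for accuracy $\varepsilon$.

We show that the correct dependence is $1/\sqrt\varepsilon$. A learner can protect the worst-off group while knowing too little about any individual to say who belongs to it. We also determine how many annotators this takes.

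**Related work.** GRPO combines direct preference optimization (DPO) [2] or its variant IPO [3] with group distributionally robust optimization [4]. Recent groupwise welfare guarantees [5] also use group membership. Hidden preference types are fitted by expectation-maximization in [6, 7]. Another approach minimizes a tail risk of the observed losses [8, 9]. Applied to annotator averages, it is a conditional stochastic optimization problem, whose plug-in bias is of order $m^{-1/2}$ [10]. Aiyer and Shao [11] study repeated comparisons for ranking under heterogeneity.

The closest mathematical results concern estimation of one distribution on the line. From $m$ coin flips per individual, the distribution of coin biases can be learned to Wasserstein error of order $1/\sqrt{m\min\{m,\log n\}}$ [12, 13]. That error controls the worst $1/K$ fraction only after multiplication by $K$. Mixtures of $K$ components are identifiable from $2K-1$ samples per individual [14].

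Anari, Oveis Gharan, Saberi and Srivastava [15] approximate the largest of $K$ nonnegative numbers from their first $m$ power sums. They obtain factors $K^{1/m}$ and $1+O(\log^2K/m^2)$, with lower bounds $K^{\Omega(1/m)}$ and $1+\Omega(\log^2(2K/m)/m^2)$. The Chebyshev test behind our first upper bound comes from their work, and our Lemma A.1 sharpens their lower bounds. Unbiased polynomial estimators and moment matching are standard tools [16]. Our training objective is an optimized certainty equivalent [17, 18] with a new polynomial penalty.

**Main Contributions.** (i) We find the exact approximation factor achievable without group labels, for general policy classes (Theorem 1). (ii) We show that objectives that increase with every observed loss cannot improve on the larger factor $K^{1/m}$ (Proposition 2). (iii) For convex losses, we find the finite-sample minimax rate up to absolute constants, for hidden groups and for arbitrary populations, and give a dimension-free algorithm that attains it (Theorem 3). (iv) We deduce the number of comparisons per annotator that replaces a group label (Corollary 4). All lower bounds use the DPO loss of a log-linear policy.

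## 2 Background

A comparison $z=(x,y_w,y_l)$ consists of a prompt, a preferred response and a rejected response. For a policy $\pi_\theta$, the DPO loss is
$$-\log\sigma\Big(\beta\log\frac{\pi_\theta(y_w|x)}{\pi_{\rm ref}(y_w|x)}-\beta\log\frac{\pi_\theta(y_l|x)}{\pi_{\rm ref}(y_l|x)}\Big),$$
where $\sigma$ is the sigmoid. For a log-linear policy with features $\phi$ and a uniform reference, the argument of $\sigma$ is $\beta\langle\theta,\phi(x,y_w)-\phi(x,y_l)\rangle$.

**Instances.** An *instance* is a compact subset $\Theta$ of the unit ball of $\mathbb R^d$, together with a loss $\ell(\theta;z)\in[0,1]$ that is $1$-Lipschitz in $\theta$. After rescaling, this covers DPO and IPO for policies with bounded Lipschitz margins, including neural ones. The instance is *convex* if $\Theta$ and every $\ell(\cdot;z)$ are convex. This is the setting of the convergence analysis in [1].

**GRPO.** If group $g$ draws its comparisons from $\mathcal D_g$, GRPO minimizes
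$$\mathcal L_{\rm GR}(\theta)=\max_g\ \mathbb E_{z\sim\mathcal D_g}\,\ell(\theta;z).$$

Logarithms are natural, $T_k$ is the Chebyshev polynomial of degree $k$, and $\asymp$ hides absolute constants only.

## 3 Robust Alignment from Anonymous Annotators

**Anonymous preferences.** A *population* is a distribution over annotator types $a$. Type $a$ has a distribution $\mathcal D_a$ over comparisons and loss $L_a(\theta)=\mathbb E_{z\sim\mathcal D_a}\ell(\theta;z)$. We draw $n$ independent annotators, and each supplies $m$ independent comparisons from their own $\mathcal D_a$. The learner knows the instance, sees these $n$ batches without their types, and outputs $\hat\theta\in\Theta$.

**Objective.** For real $K>1$, the loss of the worst subpopulation of share $1/K$ is
$$\mathcal L_K(\theta)=\sup_{0\le\alpha\le K,\ \mathbb E\alpha=1}\mathbb E[\alpha(a)L_a(\theta)]=\min_{\tau\in[0,1]}\big\{\tau+K\,\mathbb E(L_a(\theta)-\tau)_+\big\}.\tag{1}$$
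The second equality is the formula for conditional value at risk [17]. With $\infty\cdot0=0$, its right side also defines $\mathcal L_\infty=\operatorname{ess\,sup}_aL_a$. We write $\mathrm{OPT}_K=\min_\Theta\mathcal L_K$. Thus $\mathrm{OPT}_\infty$ is the GRPO optimum over $\Theta$ when all types are labelled.

A *$K$-group population* has finitely many types, each of share at least $1/K$. For it, $\mathcal L_K=\mathcal L_\infty=\mathcal L_{\rm GR}$. It is *balanced* if it has $K$ types of equal share.

Call a factor $c$ *achievable* if, for every instance and $\gamma>0$, some learner has the following guarantee. On every population, $\mathcal L_K(\hat\theta)\le c\,\mathrm{OPT}_\infty+\gamma$ with probability tending to one as $n\to\infty$.

**Theorem 1.** *For all $K>1$ and $m\ge1$, the smallest achievable factor is*
$$\lambda(K,m)=\cosh^2\Big(\frac{\operatorname{arccosh}\sqrt K}{m}\Big).$$
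*If only balanced populations are allowed and $\lfloor K/2\rfloor>m+3$, it lies between $\lambda(\lfloor K/2\rfloor-m-2,\,m)$ and $\lambda(K,m)$.*

The proof is in Appendix A. The data reveal the first $m$ moments of $L_a(\theta)$, and in the worst case nothing more.

### 3.1 Further Discussion

**Monotone objectives.** Call an objective *monotone* if it depends only on the law of an annotator's loss vector $(\ell(\theta;z_1),\dots,\ell(\theta;z_m))$ and is nondecreasing in the stochastic order. Examples include the mean loss, exponential tilting, and every $f$-divergence robust objective, applied to single losses or to annotator averages.

**Proposition 2.** *Let $K\ge2$ be an integer. For every monotone objective and every $c<K^{1/m}$, there are a DPO instance and a balanced population on which some minimizer $\theta$ of the objective has $\mathcal L_{\rm GR}(\theta)>c\,\mathrm{OPT}_\infty$. Minimizers of $\mathbb E\prod_i\ell(\theta;z_i)$ always attain the factor $K^{1/m}$.*

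For $m\gg\log K$, the monotone factor is about $1+(\log K)/m$, whereas $\lambda(K,m)-1\asymp(\log^2K)/m^2$. For subpopulations of one percent, the two factors are as follows.

| $m$ | 1 | 2 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| Best monotone objective | 100 | 10 | 2.51 | 1.58 | 1.26 |
| Optimal learner | 100 | 5.5 | 1.40 | 1.09 | 1.02 |

**Outliers.** The benchmark $\mathrm{OPT}_\infty$ can be large because of a few unusual annotators. We therefore also compete with $\mathrm{OPT}_{K'}$ for any $K'\ge K$. The choice $K'=K$ is the ordinary excess risk for (1), and it is meaningful without any group structure.

## 4 Algorithm

The estimator behind Theorem 1 solves a nonconvex problem and can have variance exponential in $m$. For finite $n$, we replace the hinge in (1) by a polynomial $\Psi$ of degree at most $m$ and minimize
$$J(\theta,\tau)=\tau+\mathbb E\,\Psi(L_a(\theta)-\tau)\qquad\text{over }\Theta\times[0,1].\tag{2}$$
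Lemma B.2 gives an explicit $\Psi$ that is convex and nondecreasing on $[-1,1]$. Hence $J$ is convex on convex instances.

For $u\in\mathbb R^k$, let $u^{[j]}$ be the average of all products of $j$ distinct coordinates. The *polarization* of $f(w)=\sum_{j\le k}f_jw^j$ is $\tilde f(u)=\sum_jf_ju^{[j]}$. It is the unique symmetric multi-affine function with $\tilde f(w,\dots,w)=f(w)$, and it can be evaluated in $O(k^2)$ operations. If the coordinates of $u$ are independent with mean $w$, then $\mathbb E\tilde f(u)=f(w)$.

> **Algorithm 1: Label-free GRPO**
>
> **Input:** the polynomial $\Psi$, a step size $\eta$, and any $(\theta_1,\tau_1)\in\Theta\times[0,1]$.
>
> For $t=1,\dots,n$:
> 1. Read annotator $t$'s comparisons $z_1,\dots,z_m$ and set $u_i=\ell(\theta_t;z_i)-\tau_t$.
> 2. Set $\alpha_i=\widetilde{\Psi'}\big((u_j)_{j\ne i}\big)$, polarizing in $m-1$ variables.
> 3. Set $\theta_{t+1}=\mathrm P_\Theta\big(\theta_t-\frac\eta m\sum_i\alpha_i\nabla\ell(\theta_t;z_i)\big)$.
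> 4. Set $\tau_{t+1}=\mathrm P_{[0,1]}\big(\tau_t-\eta+\frac\eta m\sum_i\alpha_i\big)$.
>
> **Return:** $\hat\theta=\frac1n\sum_t\theta_t$.

Here $\mathrm P$ denotes Euclidean projection, and $\nabla\ell$ is a subgradient of norm at most one.

**What do the weights do?** Each comparison is weighted according to the same annotator's other comparisons. Given the type $a$, the weight $\alpha_i$ is independent of $z_i$ and has mean $\Psi'(L_a(\theta_t)-\tau_t)\ge0$. In expectation, the update is therefore a GRPO-type step that favors hidden groups with large loss. Individual weights may be negative, which is how the method avoids the limit of Proposition 2.

Let $\mathcal R(K,K',m,n)$ be the infimum of all $\varepsilon$ with the following property. For every convex instance, in any dimension, some learner satisfies $\mathcal L_K(\hat\theta)\le\mathrm{OPT}_{K'}+\varepsilon$ with probability at least $3/4$ on every population.

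**Theorem 3.** *There is an absolute constant $C_0$ such that the following holds. Let $3\le K\le K'\le\infty$, $m\ge C_0\log K$ and $n\ge(mK)^{C_0}$. Put*
$$D=\min\{m,\lceil\log n\rceil\},\qquad\Lambda=\min\{\log K',D\}.$$
*Then*
$$\mathcal R(K,K',m,n)\asymp\frac{\log^2K}{\Lambda\sqrt{mD}}.$$
*Algorithm 1 attains the upper bound. The lower bound holds for DPO with a two-dimensional log-linear policy and Bradley–Terry annotators. If $K'=\infty$, $K\ge20$ is an integer and $D\le K/8$, it holds on balanced populations.*

Appendices B and C prove the two bounds. The endpoints are
$$\mathcal R(K,\infty,m,n)\asymp\frac{\log^2K}{\sqrt m\,D^{3/2}},\qquad\mathcal R(K,K,m,n)\asymp\frac{\log K}{\sqrt{mD}}.$$
The first gives the exchange rate between the number of annotators and the work asked of each. With $n=K^p$ and $m=q\log K$, the error has order $q^{-1/2}\min\{p,q\}^{-3/2}$. The upper bound extends to finite nonconvex classes (Remark B.3).

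### 4.1 How Many Comparisons Replace a Group Label?

Let $m^*(K,\varepsilon)$ be the least $m$ for which every convex instance has a learner with the following guarantee. On each $K$-group population and for all large $n$, it satisfies $\mathcal L_{\rm GR}(\hat\theta)\le\min_\Theta\mathcal L_{\rm GR}+\varepsilon$ with probability at least $3/4$.

**Corollary 4.** *There is an absolute $\varepsilon_0>0$ such that, for all integers $K\ge3$ and all $0<\varepsilon\le\varepsilon_0$,*
$$m^*(K,\varepsilon)\asymp\min\Big\{K,\ \frac{\log K}{\sqrt\varepsilon}\Big\}.$$
*The same holds if only balanced populations are allowed. Moreover, $K^{O(1/\sqrt\varepsilon)}$ annotators with $O(\log K/\sqrt\varepsilon)$ comparisons each suffice in any dimension.*

The proof is in Appendix D.

## 5 Conclusions

Knowing which comparisons share an annotator is enough for group robust preference optimization. We found the exact approximation factor that this information permits and the minimax rate for convex losses. Only a bounded loss and repeated observations are used, so the upper bounds also apply to worst-group learning outside alignment.

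**Limitations.** The results are theoretical and the constants in Theorem 3 are large. Reaching the $m^{-2}$ rate takes a number of annotators exponential in $m$, as the theorem itself shows. We assume that an annotator's comparisons are independent given their type. The learner and the benchmark use the same policy class, so neither can condition on a hidden group. The exact constant in Theorem 1 is proved tight for general classes and may be smaller for convex ones. For balanced populations with $D>K/8$, we do not determine the sharp finite-sample rate.

# Appendix

Appendix A proves the results of Section 3. Appendices B and C prove Theorem 3, and Appendix D proves Corollary 4.

## A The Exact Approximation Factor

Define the degree-$N$ polynomial
$$H_N(x)=T_N(\sqrt x)^2=\tfrac12\big(1+T_N(2x-1)\big).$$
It is nonnegative on $[0,\infty)$ and at most $1$ on $[0,1]$. All its roots lie in $[0,1)$, and $H_m(\lambda(K,m))=K$.

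### A.1 Measures with Matching Moments

**Lemma A.1.** *Let $N\ge1$ and $\lambda>1$.*

*(a) There are finitely supported probability measures $\mu$ on $[0,\lambda]$ and $\nu$ on $[0,1]$ with equal moments up to order $N$ and with $\mu(\{\lambda\})=1/H_N(\lambda)$.*

*(b) For every integer $k\ge H_N(\lambda)+N+2$, there are $k$-point multisets $X\subset[0,\lambda]$ and $Y\subset[0,1]$ with equal power sums up to order $N$ and with $\lambda\in X$.*

*Proof.* (a) Let $x_j=\cos^2(\pi j/2N)$ for $0\le j\le N$. Lagrange interpolation gives $f(\lambda)=\sum_jc_jf(x_j)$ whenever $\deg f\le N$, and $c_j$ has sign $(-1)^j$. Since $H_N(x_j)$ is $1$ for even $j$ and $0$ for odd $j$, we have $\sum_{j\text{ even}}c_j=H_N(\lambda)$. Take
$$\mu=\frac{\delta_\lambda+\sum_{j\text{ odd}}|c_j|\delta_{x_j}}{H_N(\lambda)},\qquad\nu=\frac{\sum_{j\text{ even}}c_j\delta_{x_j}}{H_N(\lambda)}.$$

(b) Let $F(t)=H_N(\lambda)\,(\mu-\nu)((t,\infty))$. This step function vanishes outside $[0,\lambda)$, equals $1$ on $[1,\lambda)$, and has total variation $2H_N(\lambda)$. By (a), $\int t^jF(t)\,dt=0$ for $0\le j<N$.

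We round $F$ to integers while keeping these identities, using Markov's argument [19]. The set of vectors $(\int_0^1t^ju(t)\,dt)_{j=0}^N$, over measurable $u:[0,1]\to[0,1]$, is compact and convex. Among its points whose first $N$ coordinates agree with those of $u=F-\lfloor F\rfloor$, choose one with the largest last coordinate. This is a boundary point. The corresponding $u^*$ therefore maximizes $\int pu$ for some nonzero polynomial $p$ of degree at most $N$. Hence $u^*=\mathbf 1_E$ almost everywhere, where $E=\{t\in[0,1):p(t)>0\}$.

The function $F^*=\lfloor F\rfloor+\mathbf 1_E$ is integer-valued and satisfies $\int t^jF^*=0$ for $j<N$. Taking the floor enlarges each of the $N+1$ jumps in $[0,1]$ by at most one, and $\mathbf 1_E$ has variation at most $N+2$. So $F^*$ has variation at most $2H_N(\lambda)+2N+3$.

Let $X$ list the downward jumps of $F^*$ and $Y$ its upward jumps, with multiplicity. The two lists have the same size, which is at most $k$. Integration by parts shows that their power sums agree up to order $N$. The only jump beyond $1$ is the downward jump at $\lambda$. Pad both lists with zeros. ∎

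### A.2 A Two-Prompt DPO Instance

All lower bounds use prompts $i\in\{1,2\}$, two responses $y,y'$, a uniform reference policy, and features with $\phi(i,y)-\phi(i,y')=e_i\in\mathbb R^2$. An annotator who prefers $y'$ with probability $p$ on prompt $i$ has expected DPO loss $f(\beta\theta_i,p)$ there, where
$$f(t,p)=\log(1+e^{-t})+pt.\tag{3}$$
Dividing the loss by $\beta+1$ gives an instance in the sense of Section 2. Every $p\in(0,1)$ is a Bradley–Terry probability.

When $\Theta=\{e_1,e_2\}$ and $\beta\to\infty$, the normalized loss of policy $e_i$ tends to $p$ on prompt $i$ and to $0$ on the other prompt.

### A.3 Proof of Theorem 1

**Upper bound.** Let $H^+$ equal $H_m$ to the right of its largest root and zero elsewhere. Because $H_m$ is real-rooted, $H^+$ is convex and nondecreasing. Also $H^+\le H_m$ on $[0,\infty)$.

Suppose that $\mathbb EH_m(L_a(\theta)/\tau)\le b$, where $b\ge1$. For each $\alpha$ in (1), Jensen's inequality gives
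$$H^+\big(\mathbb E[\alpha L_a]/\tau\big)\le\mathbb E\big[\alpha H^+(L_a/\tau)\big]\le bK.$$
Therefore
$$\mathcal L_K(\theta)\le\lambda(bK,m)\,\tau.\tag{4}$$

For $j\le m$, the product $\prod_{i\le j}\ell(\theta;z_i)$ is an unbiased estimate of $\mathbb EL_a(\theta)^j$. It is bounded and Lipschitz on the compact set $\Theta$, so its averages over annotators converge uniformly in $\theta$.

Fix $\gamma\in(0,1)$. With probability tending to one, these averages estimate $\mathbb EH_m(L_a(\theta)/\tau)$ within $\gamma$ on all of $\Theta\times[\gamma,1]$. Among pairs whose estimate is at most $1+\gamma$, output one with the smallest $\tau$. A minimizer of $\mathcal L_\infty$ is feasible with $\tau=\max\{\mathrm{OPT}_\infty,\gamma\}$. By (4),
$$\mathcal L_K(\hat\theta)\le\lambda\big((1+2\gamma)K,m\big)\max\{\mathrm{OPT}_\infty,\gamma\}.$$
Since $\gamma$ is arbitrary, $\lambda(K,m)$ is achievable.

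**Lower bound.** Let $\lambda=\lambda(K,m)$ and $\Theta=\{e_1,e_2\}$, and take $\mu,\nu$ from Lemma A.1(a) with $N=m$. A type is a pair $(a_1,a_2)$. Each comparison uses a uniformly random prompt $i$, on which $p=a_i/\lambda$.

Compare the populations $\mu\otimes\nu$ and $\nu\otimes\mu$. Given the type, the probability of any batch is a polynomial of degree at most $m$ in each $a_i$. The two populations therefore generate data with the same law.

In the first population, as $\beta\to\infty$, policy $e_2$ has loss at most $1/(2\lambda)+o(1)$ on every type. Policy $e_1$ has loss $1/2+o(1)$ on the subpopulation $\{a_1=\lambda\}$, whose share is $1/K$. In the second population the roles are reversed. For $c<\lambda$, large $\beta$ and small $\gamma$, each possible output fails in one of the two populations. The two success probabilities thus sum to at most one.

For balanced populations, put $k=\lfloor K/2\rfloor$ and $\lambda=\lambda(k-m-2,m)$, and take $X,Y$ from Lemma A.1(b). Let $k$ groups answer only prompt 1, with probabilities $X/\lambda$, and $k$ groups answer only prompt 2, with probabilities $Y/\lambda$. The second population exchanges $X$ and $Y$. If $K$ is odd, add to both a group with $p=0$ on prompt 1. The data again have the same law. The two policies have limiting worst-group losses $1$ and at most $1/\lambda$, in opposite orders in the two populations. ∎

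### A.4 Proof of Proposition 2

Use $\Theta=\{e_1,e_2\}$ and uniformly random prompts. On prompt 1, all $K$ groups have $p=K^{-1/m}$. On prompt 2, one group has $p=1$ and the rest have $p=0$. As $\beta\to\infty$, the ratio $\mathcal L_{\rm GR}(e_2)/\mathcal L_{\rm GR}(e_1)$ tends to $K^{1/m}$.

Under $e_i$, a comparison on prompt $i$ has either a high or a low loss, and a comparison on the other prompt has a fixed loss. These three values do not depend on $i$. Couple the two loss vectors so that the same $j\le m$ positions fall on the policy's own prompt. Under $e_2$, these positions are all high with probability $1/K$ and all low otherwise. Under $e_1$, they are all high with probability $K^{-j/m}\ge1/K$. So the loss vector of $e_2$ is stochastically dominated by that of $e_1$, and $e_2$ minimizes every monotone objective.

For the second claim, the expected product equals $\mathbb EL_a(\theta)^m$. By Jensen's inequality, its minimizer satisfies $\mathcal L_K(\theta)^m\le K\,\mathbb EL_a(\theta)^m\le K\,\mathrm{OPT}_\infty^m$. ∎

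## B Convergence Proof for Algorithm 1

The penalty $\Psi$ must rise sharply on the real line while its polarization stays small. We first control the polarization by the polynomial's growth in the complex plane.

**Lemma B.1.** *Let $f$ be a real polynomial of degree at most $k$. Suppose that $|f(x+\zeta)|\le Ae^{k|\zeta|^2/4}$ for all $x\in[0,1]$ and complex $|\zeta|\le1$. Then $|\tilde f|\le A\sqrt{2(k+1)}$ on $[0,1]^k$.*

*Proof.* Fix $x$ and write $f(x+\zeta)=\sum_jb_j\zeta^j$. By uniqueness of polarization, $\tilde f(u)=\sum_jb_j(u-x\mathbf 1)^{[j]}$. We have $|b_0|\le A$, and Cauchy's estimate at radius $\sqrt{j/k}$ gives $|b_j|\le Ae^{j/4}(k/j)^{j/2}$ for $j\ge1$.

Let $u$ have independent Bernoulli$(x)$ coordinates. Distinct products of the centered coordinates are orthogonal. Since $\binom kj\ge(k/j)^j$,
$$\mathbb E\tilde f(u)^2=\sum_j\frac{b_j^2\,(x(1-x))^j}{\binom kj}\le A^2\sum_j(\sqrt e/4)^j\le2A^2.$$
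For $x=i/k$, the most likely number of ones is $i$, so this count has probability at least $1/(k+1)$. By symmetry, the claimed bound holds at every vertex with $i$ ones. A multi-affine function attains its extremes over the cube at vertices. ∎

### B.1 The Penalty Polynomial

For odd $B$ and $w=4\sin\varphi$, define
$$S_B(w)=\frac{\sin B\varphi}{B\sin\varphi}=\frac1B\sum_{|j|\le(B-1)/2}e^{2\mathrm ij\varphi}.$$
This is an even polynomial in $w$ of degree $B-1$. On the disk $|w|\le2$, the derivative of $\arcsin(w/4)$ has modulus less than $1/3$. The two expressions for $S_B$ therefore give
$$|S_B(w)|\le e^{B|\operatorname{Im}w|}\min\Big\{1,\frac4{B|w|}\Big\}\quad(|w|\le2),\qquad S_B(w)\ge1-\frac{(Bw)^2}{18}\quad(w\in[-1,1]).\tag{5}$$

**Lemma B.2.** *Under the hypotheses of Theorem 3, there are a positive $\varepsilon=O\big(\log^2K/(\Lambda\sqrt{mD})\big)$ and a polynomial $\Psi$ of degree at most $m$, convex and nondecreasing on $[-1,1]$, such that*
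$$K(w-\varepsilon)_+\le\Psi(w)\le\varepsilon+K'(w+\varepsilon)_+\qquad(w\in[-1,1]),\tag{6}$$
$$|\Psi'(w)|\le m\exp\Big(\frac D8+\frac{\sqrt{mD}}4|\operatorname{Im}w|\Big)\qquad(|w|\le2).\tag{7}$$

*Proof.* Let $R=\log K+12$. Put $s=\lfloor\Lambda/128\rfloor$ if $\Lambda\ge1100R$, and $s=\lceil R\rceil$ otherwise. For large $C_0$, both cases have $s\le D/128$. Let $B$ be the largest odd integer not exceeding $\sqrt{mD}/(48s)$. Then
$$B\asymp\sqrt{mD}/s,\qquad12sB\le\sqrt{mD}/4\le m.$$
In each case we construct $\Psi$ of degree at most $12sB$ that satisfies (6) and
$$|\Psi'(w)|\le Be^{16s}e^{12sB|\operatorname{Im}w|}\qquad(|w|\le2).\tag{8}$$
This implies (7).

**Case 1: $\Lambda\ge1100R$.** Here $s\ge8R$ and $e^{16s}\le K'$. Set
$$h=\frac{16}B,\qquad\delta=\frac h{(2s+1)^2},\qquad\varepsilon=h\Big(\frac Rs\Big)^2.$$
Then $\delta\le\varepsilon\le1/4$, and $\varepsilon$ has the required order. Define
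$$Q(w)=\frac1{2s+1}\sum_{|j|\le s}T_{|j|}\Big(1+\frac{2w}h\Big),\qquad\kappa=\big(QS_B^{2s}\big)^6,$$
$$\Psi(w)=\frac\varepsilon{2\delta^2}\int_{-1}^w(w-t)\kappa(t)\,dt.$$
The degree of $\Psi$ is $6s+12s(B-1)+2\le12sB$. Since $\kappa\ge0$ on the real line, $\Psi$ is nonnegative, nondecreasing and convex on $[-1,1]$.

*Upper estimates.* For $w=-h\sin^2\varphi$, we have $Q(w)=\sin((2s+1)\varphi)/((2s+1)\sin\varphi)$. Thus
$$|Q(w)|\le\min\{1,\sqrt{\delta/|w|}\}\qquad(-h\le w\le0).$$
For complex $w$, write $u=|w|/h$. The Chebyshev recurrence gives $|T_j(z)|\le(2|z|+1)^j$, so $|Q(w)|\le(3+4u)^s$. Combining this with (5), for $|w|\le2$ we get
$$|Q(w)S_B(w)^{2s}|\le e^{2sB|\operatorname{Im}w|}\cdot\begin{cases}7^s,&u\le1,\\(2u)^{-s},&u\ge1.\end{cases}\tag{9}$$
For $u\ge1$ we have $(2u)^{-s}\le\sqrt{\delta/|w|}$, because $2^s\ge2s+1$. Hence $\kappa(w)\le\min\{1,(\delta/|w|)^3\}$ on $[-1,1]\setminus(0,h)$. It follows that
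$$\int_{-1}^0|t|\kappa(t)\,dt\le\tfrac32\delta^2,\qquad\int_{-1}^1\kappa(t)\,dt\le2h\,7^{6s}.$$
Consequently $\Psi(0)\le\varepsilon$, and $\Psi'\le(2s+1)^47^{6s}\le e^{16s}\le K'$ on $[-1,1]$. This proves the upper bound in (6).

To obtain (8), integrate $\kappa$ along the segment from $-1$ to $w$, whose length is at most $3$. Then use (9) and $\varepsilon/\delta^2\le(2s+1)^4B/16$.

*Lower estimate.* For $0\le u\le1$,
$$T_j(1+2u)\ge\tfrac12(1+2\sqrt u)^j\ge\tfrac12e^{j\sqrt u}.$$
At least half of the indices in $Q$ have $|j|\ge s/2$, so $Q(hu)\ge\frac14e^{s\sqrt u/2}$. On $[\varepsilon/2,\varepsilon]$ this gives $Q^6\ge4^{-6}e^{2R}$. On the same interval, (5) gives
$$S_B^{12s}\ge\big(1-15(R/s)^4\big)^{12s}\ge e^{-360R(R/s)^3}\ge e^{-R}.$$
Hence $\kappa\ge4^{-6}e^R\ge4K$ there, and $\Psi'(\varepsilon)\ge K(\varepsilon/\delta)^2\ge K$. Convexity and nonnegativity yield the lower bound in (6).

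**Case 2: $\Lambda<1100R$.** Set $\varepsilon=16/B$, which has the required order since $\Lambda\asymp\log K$. By (5),
$$I:=\int_{-1}^1S_B^{2s}\ge\frac2B\Big(\frac{17}{18}\Big)^{2s}\ge\frac{2^{1-s}}B.$$
Let $Z$ have the symmetric density $S_B^{2s}/I$ on $[-1,1]$, and define
$$\Psi(w)=\frac KI\int_{-1}^w(w-t)S_B(t)^{2s}\,dt.$$
On $[-1,1]$ this equals $K\,\mathbb E(w-Z)_+$. It is convex and nondecreasing, and at least $Kw_+$ by Jensen's inequality. For the upper bound in (6), use $(w-Z)_+\le(w+\varepsilon)_++(-\varepsilon-Z)_+$ together with
$$\mathbb E(-\varepsilon-Z)_+\le\frac1I\int_\varepsilon^\infty t\Big(\frac\varepsilon{4t}\Big)^{2s}dt\le8^{1-s}\varepsilon\le\frac\varepsilon K.$$
Finally, (8) follows from (5) and $3K/I\le Be^{16s}$. ∎

### B.2 Proof of the Upper Bound in Theorem 3

**Approximation.** The lower bound in (6) gives $\alpha(w-\varepsilon)\le\Psi(w)$ for $0\le\alpha\le K$. By (1),
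$$\mathcal L_K(\theta)\le J(\theta,\tau)+\varepsilon.$$
Let $(\theta^*,\tau^*)$ attain $\mathrm{OPT}_{K'}$ in (1). If $\tau^*+\varepsilon>1$, then $\mathrm{OPT}_{K'}>1-\varepsilon$ and every output has excess loss at most $\varepsilon$. Otherwise, (6) gives
$$\min J\le J(\theta^*,\tau^*+\varepsilon)\le\mathrm{OPT}_{K'}+2\varepsilon.$$

**Size of the weights.** For $k\in\{m-1,m\}$, we have $\frac14\sqrt{mD}\,|\zeta|\le\frac14k|\zeta|^2+\frac D8$. By (7), Lemma B.1 applies to $\Psi'(\cdot-\tau)$ with $A=me^{D/4}$, for every $\tau\in[0,1]$. Thus
$$|\alpha_i|\le M:=2m^{3/2}e^{D/4}.$$

**Optimization.** Given the past, the direction used in steps 3 and 4 has mean
$$\mathbb E\big(\Psi'(L_a-\tau_t)\nabla L_a,\ \ 1-\Psi'(L_a-\tau_t)\big).$$
This is a subgradient of $J$, since $\Psi$ is convex and nondecreasing. The direction has squared norm at most $5M^2$, and $\Theta\times[0,1]$ has squared diameter at most $5$. The standard bound for averaged projected stochastic subgradient descent [20], with $\eta=1/(M\sqrt n)$, is
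$$\mathbb EJ(\hat\theta,\hat\tau)-\min J\le\frac5{2\eta n}+\frac{5\eta M^2}2=\frac{5M}{\sqrt n},$$
where $\hat\tau$ is the average of the $\tau_t$.

Since $e^D\le en$ and $n\ge(mK)^{C_0}$, we have $20M/\sqrt n\le m^{-2}$ for large $C_0$. By Markov's inequality, with probability at least $3/4$,
$$\mathcal L_K(\hat\theta)\le\mathrm{OPT}_{K'}+3\varepsilon+m^{-2}.$$
The last term is at most the claimed rate, because $\Lambda\le D\le m$. ∎

**Remark B.3.** The same rate holds for any finite $\Theta$ if $n\ge(mK\log(3|\Theta|))^{C_0}$. Since $\Psi(-1)=0$, the polynomial $\Psi$ satisfies (7) with an extra factor $3$. By Lemma B.1, its polarization gives an unbiased estimate of $J$ bounded by $O(M)$. Minimize the empirical mean over $\Theta$ and a grid of thresholds with spacing $m^{-2}$. Rounding $\tau$ upward costs at most $m^{-2}$, and Hoeffding's inequality with a union bound controls the sampling error by the same amount.

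## C Proof of the Lower Bound in Theorem 3

Let $c>0$ be a small absolute constant and set
$$\xi=\frac{c\log^2K}{\Lambda D}.$$
Since $\log K\le\Lambda\le D$, we have $\xi\le c$.

**Lemma C.1.** *There are probability measures $\mu,\nu$ on $[-1,1]$ with equal moments up to order $D$ such that*
$$\mu(\{\xi\})\ge\frac2K,\qquad K'\!\int(w-\xi)_+\,d\mu\le\frac\xi{120},\qquad K'\!\int w_+\,d\nu\le\frac\xi{120}.$$

*Proof.* Suppose first that $\Lambda=D$. Then
$$H_D(1+\xi)=\cosh^2\big(D\operatorname{arcsinh}\sqrt\xi\big)\le K^{2\sqrt c}\le K/2.\tag{10}$$
Apply Lemma A.1(a) with $\lambda=1+\xi$ and translate by $-1$. Both integrals vanish.

Now suppose that $\Lambda=\log K'<D$. Put $A=120KK'/\xi$ and $\omega(w)=1+Aw_+$. We claim that every real polynomial $q$ of degree at most $D$ with $|q|\le\omega$ on $[-1,1]$ satisfies
$$|q(\xi)|\le K-1.\tag{11}$$

Let $B$ be the largest odd integer not exceeding $\min\{D,1/\xi\}$, and put $g=qS_B$. By (5), $|g|\le1$ on $[-1,0]$. On $[-1,1]$,
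$$|g|\le1+\frac{4A}B\le1+1440KK'\max\Big\{1,\frac1{\xi D}\Big\}\le e^{\Lambda(11+\log(1/c))}.$$
Bernstein's growth inequality [21] states that $|g(w)|\le e^{(\deg g)|\operatorname{Im}\arccos w|}\max_{[-1,1]}|g|$. Here $\deg g\le2D$. On the disk of radius $r=\Lambda/(2D)\le1/2$ we have $|\operatorname{Im}\arccos w|\le2r$, so
$$\log|g(w)|\le\Lambda(13+\log(1/c)).$$

Slit this disk along $(-r,0]$, where $\log|g|\le0$. The harmonic measure of the outer circle at the point $\xi$ is $\frac4\pi\arctan\sqrt{\xi/r}$, as one sees by mapping to a half-disk with the square root. Since $\log|g|$ is subharmonic and $\xi/r=2c\log^2K/\Lambda^2$,
$$\log|g(\xi)|\le\frac4\pi\sqrt{2c}\,\big(13+\log(1/c)\big)\log K\le\tfrac12\log K$$
for small $c$. By (5), $S_B(\xi)\ge17/18$. Hence $|q(\xi)|\le\frac{18}{17}\sqrt K\le K-1$, which proves (11).

By the Hahn–Banach and Riesz theorems, there is a signed measure $\rho$ on $[-1,1]$ with $\int\omega\,d|\rho|\le K-1$ and $\int q\,d\rho=q(\xi)$ whenever $\deg q\le D$. Its total mass is $1$, so its positive part has mass $v\in[1,K/2]$. Take
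$$\mu=(\delta_\xi+\rho_-)/v,\qquad\nu=\rho_+/v.$$
The two integral bounds follow from $\int w_+\,d|\rho|\le K/A$. ∎

**The two populations.** Let $h=\frac1{16}\sqrt{D/m}$. Transfer $\mu$ and $\nu$ to $[\frac14-h,\frac14]$ by the increasing affine map from $[-1,1]$. Let $p_0$ and $p_1$ be the images of $0$ and $\xi$, and put
$$\gamma=p_1-p_0=\frac{h\xi}2\asymp\frac{\log^2K}{\Lambda\sqrt{mD}}.$$

Use the instance of Appendix A.2 with $\beta=1$ and $\Theta$ the unit disk. We omit the normalizing factor $1/2$. In population 1, half of the annotators answer prompt 1 with $p\sim\mu$, and half answer prompt 2 with $p\sim\nu$. Population 2 exchanges $\mu$ and $\nu$.

**They need different policies.** Let $t_0=1/\sqrt2$. For $0\le p\le1/4$, the function $f(\cdot,p)$ in (3) is decreasing on $[-1,1]$, and its derivative on $[0,3/4]$ lies in $[-1/2,-1/15]$.

In population 1, annotators with $p=p_1$ on prompt 1 have share at least $1/K$. So every $\theta$ with $\theta_1\le t_0$ has $\mathcal L_K(\theta)\ge f(t_0,p_1)$.

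The point $\theta^*=(t_0+\gamma/4,\ t_0-\gamma/2)$ lies in $\Theta$. With $\tau=f(t_0,p_1)-\gamma/60$, it satisfies
$$f(\theta_1^*,p_1)\le\tau,\qquad f(\theta_2^*,p_0)\le f(t_0,p_1)-t_0\gamma+\gamma/4\le\tau.$$
At $\theta^*$, an annotator's loss thus exceeds $\tau$ by at most $(p-p_1)_+$ on prompt 1 and $(p-p_0)_+$ on prompt 2. By (1) and Lemma C.1, $\mathrm{OPT}_{K'}\le\tau+\gamma/120$.

Hence $\theta_1\le t_0$ forces excess loss at least $\gamma/120$ in population 1. By symmetry, $\theta_2\le t_0$ does the same in population 2. Every $\theta\in\Theta$ satisfies at least one of these two conditions.

**They generate nearly the same data.** Relative to Bernoulli$(1/4)^{\otimes m}$, the law Bernoulli$(p)^{\otimes m}$ has density
$$\prod_{i=1}^m\Big(1+\sqrt{16/3}\,\big(p-\tfrac14\big)\chi_i\Big),$$
where the $\chi_i$ are the standardized bits. Products of the $\chi_i$ are orthonormal, and $\mu,\nu$ share their first $D$ moments. The squared $L^2$ distance between the two mixture densities is therefore at most
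$$\sum_{j=D+1}^m\binom mj\Big(\frac{16h^2}3\Big)^j\le\sum_{j>D}\Big(\frac e{48}\Big)^j\le\frac{16^{-D}}{15}.$$

If $D=m$, the first sum is empty. Otherwise $D\ge\log n$, and the total variation distance for one annotator is at most $4^{-D}/4\le1/(4n)$. In both cases the two laws of the full dataset are within distance $1/4$. Every learner therefore has
$$\mathbb P_1(\hat\theta_1\le t_0)+\mathbb P_2(\hat\theta_2\le t_0)\ge\tfrac34.$$
In one of the populations, its excess loss is at least $\gamma/120$ with probability at least $3/8$.

**Balanced populations.** Let $K'=\infty$, $K\ge20$ and $D\le K/8$. For small $c$, (10) gives $H_D(1+\xi)\le K/4$, so $H_D(1+\xi)+D+2\le\lfloor K/2\rfloor$. Replace $\mu,\nu$ by the $\lfloor K/2\rfloor$-point multisets of Lemma A.1(b), translated by $-1$, with one group for each point. If $K$ is odd, add to both populations a group with $p=p_0$ on prompt 1. The group at $p_1$ has share $1/K$, the moments match, and both tail integrals vanish. The argument above applies unchanged. ∎

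## D Proof of Corollary 4

**Upper bound.** Take $m=\lceil C\log K/\sqrt\varepsilon\rceil$ for a large absolute $C$, and $n\ge\max\{e^m,(mK)^{C_0}\}$. This threshold is $K^{O(1/\sqrt\varepsilon)}$. Theorem 3 with $K'=\infty$ has $\Lambda=D=m$ and gives error $O(\log^2K/m^2)\le\varepsilon$.

It remains to show that $m=2K-1$ suffices for every $\varepsilon$. This follows from the classical identifiability argument [14]. Let $\mathcal P$ be the set of purely atomic probability measures on $[0,1]$ whose atoms all have mass at least $1/K$. It is weakly compact and contains the law of $L_a(\theta)$ for every $\theta$. The largest support point is a continuous function on $\mathcal P$.

Two members of $\mathcal P$ have at most $2K$ support points between them. If their moments agree up to order $2K-1$, they are equal, because the Vandermonde matrix is invertible. By compactness, the largest support point is a continuous function of these moments. Extend this function continuously to $[0,1]^{2K-1}$ and apply it to the moment estimates of Appendix A.3. The result converges to $\mathcal L_{\rm GR}$ uniformly on $\Theta$, so its minimizer has vanishing excess loss.

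**Lower bound.** For bounded $K$ the claim follows from $m^*\ge1$. Otherwise let
$$m=\big\lfloor c'\min\{K,\log K/\sqrt\varepsilon\}\big\rfloor$$
for a small absolute $c'$. If $K$ is large and $\varepsilon_0$ is small, then $C_0\log K\le m\le K/8$. Appendix C with $D=m$ gives two balanced populations whose data have the same law for every $n$. Each policy has excess loss $\Omega(\log^2K/m^2)$ in at least one of them, and this exceeds $\varepsilon$ when $c'$ is small. Fewer comparisons cannot help, because a learner may discard comparisons. Hence $m^*(K,\varepsilon)>m$. ∎
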